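# A VISCOSITY IMPLICIT ALGORITHM FOR SPLIT VARIATIONAL INCLUSIONS WHEN THE HIERARCHICAL OPERATOR HAS A KNOWN MODULUS OF MONOTONICITY ON THE FEASIBLE SET ONLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a variational inequality in a Hilbert space whose feasible set $\Omega\neq\emptyset$ consists of the solutions of a split variational inclusion that are fixed by countably many nonexpansive mappings. Ceng, Coroian, Qin and Yao solved it for operators that are Lipschitzian and strongly monotone on the whole space. We modify their iteration by adding a slowly growing number of auxiliary points. The new iteration converges strongly whenever the operator is continuous at the points of $\Omega$ and strongly monotone on $\Omega$ with a known modulus. It needs no monotonicity outside $\Omega$, no Lipschitz or boundedness condition, and no regularity of the constraints. In $\ell^2$ we show that the original iteration can be unbounded under these assumptions, and that no method depending continuously on the constraints can do without the known modulus.

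**Key Words and Phrases**: Split variational inclusion, hierarchical variational inequality, nonmonotone operator, nonexpansive mapping, strong convergence.

**2020 Mathematics Subject Classification**: 47H09, 47J20, 47J25, 65K15.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces. We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, $\mathrm{Fix}(S)$ for the fixed point set of a mapping $S$, and $J^B_\lambda=(I+\lambda B)^{-1}$ for the resolvent of a maximal monotone operator $B$.

Let $A:H_1\to H_2$ be bounded and linear, and let $B_1$, $B_2$ be maximal monotone operators on $H_1$, $H_2$. The split variational inclusion problem asks for a point of
$$\Gamma=\{x\in H_1:\ 0\in B_1x,\ \ 0\in B_2(Ax)\}.$$
It contains the split feasibility problem of Censor and Elfving [8], and was studied by Moudafi [14] and by Byrne, Censor, Gibali and Reich [5]. Given nonexpansive mappings $S_i:H_1\to H_1$, we assume throughout that
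$$\Omega:=\Gamma\cap\bigcap_{i=1}^\infty\mathrm{Fix}(S_i)\neq\emptyset .$$
The hierarchical variational inequality for an operator $G:H_1\to H_1$ is to find $z\in\Omega$ with
$$\langle Gz,p-z\rangle\ge0,\quad\forall p\in\Omega. \tag{1.1}$$

Ceng, Coroian, Qin and Yao [7] treated the case $G=\mu F-\delta f$. They combined viscosity approximation [13] and hybrid steepest descent [19] in the scheme
$$\begin{cases}u_n=\gamma_nx_n+(1-\gamma_n)W_nu_n,\\ y_n=J_\lambda^{B_1}\big(u_n+\gamma A^*(J_\lambda^{B_2}-I)Au_n\big),\\ x_{n+1}=\alpha_n\delta f(x_n)+\beta_nx_n+[(1-\beta_n)I-\alpha_n\mu F]W_ny_n.\end{cases}\tag{1.2}$$
Here $W_n$ is the $W$-mapping built from $S_1,\dots,S_n$ and weights $\zeta_1,\dots,\zeta_n\in(0,1)$; see (2.3).

**Theorem 1.1.** ([7, Theorem 3.1]) *Let $f$ be nonexpansive on $H_1$, and let $F$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone on $H_1$. Assume that*
$$0<\mu<2\eta/\kappa^2,\qquad 0<\delta<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}. \tag{1.3}$$
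*Let $\lambda,\gamma>0$, $\gamma\|A\|^2<1$ and $\sup_i\zeta_i<1$. Let $\alpha_n,\beta_n,\gamma_n\in(0,1]$ satisfy*
$$\alpha_n+\beta_n\le1,\quad \alpha_n\to0,\quad \sum_n\alpha_n=\infty,\quad 0<\inf_n\beta_n\le\sup_n\beta_n<1,$$
$$0<\liminf_n\gamma_n\le\limsup_n\gamma_n<1,\quad \gamma_{n+1}-\gamma_n\to0 .$$
*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to the unique solution of (1.1) for $G=\mu F-\delta f$.*

Problem (1.1) involves only the values of $G$ on $\Omega$, whereas Theorem 1.1 constrains $G$ everywhere. It therefore excludes even the minimization of an indefinite quadratic function under $Ax=b$ when the quadratic form is coercive on $\ker A$. The difficulty is that the iterates need not lie in $\Omega$. In infinite dimensions, they need not approach $\Omega$ even if they are bounded and all constraint residuals tend to zero.

The related convergence theorems known to us also impose monotonicity or contractivity at infeasible points. Yamada [19] assumes strong monotonicity on the range of the nonexpansive mapping. He and Liang [10] relax Lipschitz continuity to bounded sets but keep global strong monotonicity. In finite dimensions, Ogura and Yamada [15] allow paramonotone operators, and Cegielski, Gibali, Reich and Zalas [6] use strong monotonicity near the feasible set together with a condition at infinity. Aoyama and Kohsaka [1] require the contraction inequality only when one of the two points is feasible, but the other point is arbitrary. Sulaver [18] recently weakened the parameter conditions for implicit $W$-mapping schemes, with a viscosity term that is a contraction on the whole domain.

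In this paper we remove every assumption on $G$ outside $\Omega$, except continuity at the points of $\Omega$. On $\Omega$ we assume a one-point form of uniform monotonicity with a known modulus. Theorem 3.1 gives strong convergence of a modification of (1.2) under these hypotheses. Proposition 3.1 shows that (1.2) itself can fail, whatever the control sequences. Theorem 3.2 shows that in $\ell^2$ the modulus must be known, for all methods that depend continuously on the constraints.

Several of our tools have precedents. The auxiliary points follow Halpern's anchored iteration [9]. Enclosing a solution in shrinking balls is familiar from geometric descent [4]. Giving coarse estimates priority over fine ones is the idea behind Lepskii's principle [12], and behind the classical proof that Baire class one is closed under uniform limits. Theorem 3.2 is in the spirit of the lower bounds in [3].

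## 2. Preliminaries

The following facts can be found in [2]. For $x,y\in H_1$ and $t\in[0,1]$,
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2, \tag{2.1}$$
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle . \tag{2.2}$$
The projection $P_C$ is nonexpansive, and $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $y\in C$. Both $J_\lambda^B$ and $I-J_\lambda^B$ are firmly nonexpansive, and $\mathrm{Fix}(J_\lambda^B)=B^{-1}(0)$. If $S$ is nonexpansive, then $\mathrm{Fix}(S)$ is closed and convex. Moreover, $I-S$ is demiclosed at zero: $x_i\rightharpoonup x$ and $x_i-Sx_i\to0$ imply $Sx=x$. In particular, $\Omega$ is closed and convex.

**Lemma 2.1.** (see [11, Chapters I and III]) *Let $C\subset H_1$ be nonempty, closed and convex, and let $G:C\to H_1$ be continuous. Suppose that $G$ is strongly monotone on $C$, or that $\dim H_1<\infty$ and $C$ is bounded. Then some $z\in C$ satisfies $\langle Gz,p-z\rangle\ge0$ for all $p\in C$.*

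**Lemma 2.2.** (see [16]) *Let $d_m\ge0$, $b_m\in\mathbb R$ and $\alpha_m\in(0,1)$ satisfy $\sum_m\alpha_m=\infty$ and $d_{m+1}\le(1-\alpha_m)d_m+\alpha_mb_m$. Suppose that $\limsup_ib_{m_i}\le0$ for every subsequence with $\liminf_i(d_{m_i+1}-d_{m_i})\ge0$. Then $d_m\to0$.*

For our algorithm we impose the following conditions on the parameters:

(C1) $\lambda,\gamma>0$, $\ \gamma\|A\|^2<2$, $\ \zeta_m\in(0,1)$ and $\gamma_m\in(0,1]$;

(C2) $\alpha_m\in(0,1)$, $\ \beta_m\in[0,1-\alpha_m]$, $\ \sup_m\beta_m<1$, $\ \alpha_m\to0$ and $\sum_m\alpha_m=\infty$.

The $W$-mappings [17] are defined by
$$U_{m,m+1}=I,\qquad U_{m,k}=\zeta_kS_kU_{m,k+1}+(1-\zeta_k)I\quad(k=m,\dots,1),\qquad W_m=U_{m,1}. \tag{2.3}$$
Each $U_{m,k}$ is nonexpansive and fixes the points of $\Omega$. For $x\in H_1$, define $T_mx$ by
$$u=\gamma_mx+(1-\gamma_m)W_mu,\quad u'=u+\gamma A^*(J_\lambda^{B_2}-I)Au,\quad y=J_\lambda^{B_1}u',\quad T_mx=W_my. \tag{2.4}$$
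The first equation has exactly one solution, by the contraction principle.

The next two lemmas follow known arguments; see [1] and, for the estimate on $W_m$, [18, Theorem 3.1]. We prove them in the form needed here.

**Lemma 2.3.** *Assume (C1), fix $p\in\Omega$, and put $\Delta_m(x)=\|x-p\|^2-\|T_mx-p\|^2$. Then $\Delta_m\ge0$. If $\{x_i\}$ is bounded, $m_i\to\infty$ and $\Delta_{m_i}(x_i)\to0$, then $x_i-T_{m_i}x_i\to0$ and all weak cluster points of $\{x_i\}$ lie in $\Omega$.*

*Proof.* We use the notation of (2.4). Its first equation gives
$$\|u-p\|^2\le\gamma_m\langle x-p,u-p\rangle+(1-\gamma_m)\|u-p\|^2 .$$
Hence $\|u-p\|^2\le\langle x-p,u-p\rangle$, which is equivalent to $\|u-p\|^2\le\|x-p\|^2-\|x-u\|^2$. Firm nonexpansiveness of $I-J_\lambda^{B_2}$ and of $J_\lambda^{B_1}$ gives
$$\|u'-p\|^2\le\|u-p\|^2-\gamma(2-\gamma\|A\|^2)\|(I-J_\lambda^{B_2})Au\|^2,$$
$$\|y-p\|^2\le\|u'-p\|^2-\|u'-y\|^2 .$$
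Put $h_k=\|S_kU_{m,k+1}y-y\|$ and $E_k=\|y-p\|^2-\|U_{m,k}y-p\|^2$. Then $E_{m+1}=0$, and (2.1) gives $E_k\ge\zeta_kE_{k+1}+\zeta_k(1-\zeta_k)h_k^2$. Combining these estimates,
$$\begin{aligned}\Delta_m(x)\ge{}&\|x-u\|^2+\gamma(2-\gamma\|A\|^2)\|(I-J_\lambda^{B_2})Au\|^2\\&+\|u'-y\|^2+\sum_{k=1}^m\zeta_1\cdots\zeta_k(1-\zeta_k)h_k^2 .\end{aligned}$$
We also have $\|W_my-y\|=\zeta_1h_1$, and $\|S_ky-y\|\le h_k+\zeta_{k+1}h_{k+1}$ for $k<m$.

Along the given sequence, the vectors
$$x_i-u_i,\quad (I-J_\lambda^{B_2})Au_i,\quad u_i-u_i',\quad u_i'-J_\lambda^{B_1}u_i',\quad y_i-W_{m_i}y_i$$
therefore tend to zero, and so does $y_i-S_ky_i$ for each fixed $k$. The first assertion follows from the triangle inequality. The second follows from demiclosedness and the weak continuity of $A$. $\square$

**Lemma 2.4.** *Assume (C1) and (C2). Let $w_1\in H_1$, let $c_m\to c$ in $H_1$, and let*
$$w_{m+1}=\alpha_mc_m+\beta_mw_m+(1-\alpha_m-\beta_m)T_mw_m .$$
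*Then $w_m\to P_\Omega c$.*

*Proof.* Put $p=P_\Omega c$ and $d_m=\|w_m-p\|^2$. The sequence $\{w_m\}$ is bounded, because $\|w_{m+1}-p\|\le\max\{\|w_m-p\|,\|c_m-p\|\}$. Convexity and (2.2) give, respectively,
$$d_{m+1}\le d_m+\alpha_m\|c_m-p\|^2-(1-\alpha_m-\beta_m)\Delta_m(w_m), \tag{2.5}$$
$$d_{m+1}\le(1-\alpha_m)d_m+2\alpha_m\langle c_m-p,w_{m+1}-p\rangle . \tag{2.6}$$
Suppose that $\liminf_i(d_{m_i+1}-d_{m_i})\ge0$. By (2.5) and (C2), $\Delta_{m_i}(w_{m_i})\to0$. Lemma 2.3 shows that $w_{m_i+1}-w_{m_i}\to0$ and that all weak cluster points of $\{w_{m_i+1}\}$ lie in $\Omega$. Since $c_m\to c$ and $p=P_\Omega c$, we get
$$\limsup_i\langle c_{m_i}-p,w_{m_i+1}-p\rangle\le0 .$$
Now apply Lemma 2.2 to (2.6). $\square$

The last lemma turns an iterated limit into a single limit. It requires no rate of convergence in $n$ and no uniformity in $k$.

**Lemma 2.5.** *For $k\ge0$ and $n\ge1$, let $D_n^k\subset H_1$ be a closed ball. Suppose that, for each $k$, the centers converge to $p_k$ and the radii converge to $\rho_k$ as $n\to\infty$. Suppose also that some $z\in H_1$ satisfies*
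$$\|p_k-z\|\le\rho_k\ \text{ for all }k,\qquad \inf_k\rho_k=0. \tag{2.7}$$
*Then, for all nonnegative integers $K_n\to\infty$ and all $v_n\in H_1$,*
$$P_{D_n^0}P_{D_n^1}\cdots P_{D_n^{K_n}}v_n\to z .$$

*Proof.* By (2.7), $\operatorname{dist}(z,D_n^k)\to0$ for each $k$. For every closed ball $D$ and every $x$,
$$\|P_Dx-z\|\le\|P_Dx-P_Dz\|+\|P_Dz-z\|\le\|x-z\|+\operatorname{dist}(z,D).$$
Fix $K$ and let $K_n\ge K$. The point $P_{D_n^K}\cdots P_{D_n^{K_n}}v_n$ belongs to $D_n^K$. Applying the last inequality to the remaining $K$ projections yields
$$\|P_{D_n^0}\cdots P_{D_n^{K_n}}v_n-z\|\le\operatorname{diam}D_n^K+\sum_{k=0}^K\operatorname{dist}(z,D_n^k).$$
The upper limit of the right-hand side is at most $2\rho_K$. Now take the infimum over $K$. $\square$

## 3. Main results

A *gauge* is an increasing homeomorphism $\psi$ of $[0,\infty)$. For a given gauge $\psi$, we make two assumptions on $G:H_1\to H_1$.

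(A1) $G$, as a mapping on $H_1$, is continuous at every point of $\Omega$.

(A2) There is $z\in\Omega$ such that $\langle Gp,p-z\rangle\ge\psi(\|p-z\|)\|p-z\|$ for all $p\in\Omega$.

Suppose that (A1) holds and $G$ is $\nu$-strongly monotone on $\Omega$. Then Lemma 2.1 provides a solution $z$ of (1.1), and (A2) holds with $\psi(t)=\nu t$.

The algorithm uses a rule that produces a smaller ball from two given balls. For centers $a,b\in H_1$ and radii $r,s>0$, put
$$\omega=\psi(r/2),\qquad \varepsilon=\frac{\omega^2}{4(\omega^2+\|Ga\|^2)},\qquad t=\frac{\max\{0,\ \|a-b\|^2-|s^2-r^2|\}}{2\|a-b\|^2+r^2}, \tag{3.1}$$
$$\Theta(a,r,b,s)=\left(a-\frac{\varepsilon r}{\omega}Ga+\frac t2(b-a),\ \ r\sqrt{1-\frac{\varepsilon+t^2}{2}}\right). \tag{3.2}$$
Since $0<\varepsilon\le\frac14$ and $0\le t<\frac12$, the new radius lies in $(0,r)$. For an integer $k\ge1$, let $\iota(k)$ be the exponent of the largest power of $2$ dividing $k$. Then $\iota(k)\le k-1$, and $\iota$ takes every nonnegative integer value infinitely often.

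**Algorithm 3.1.** Choose a sequence $\{k_n\}$ of nonnegative integers in which each nonnegative integer occurs infinitely often, for instance $k_n=\iota(n)$. Put $K_n=\max\{k_1,\dots,k_n\}$. Choose $x_1\in H_1$, and set $a_1^j=x_1$ and $r_1^j=1$ for all $j\ge0$. In iteration $n$, let $k=k_n$ and $m=\#\{i\le n:k_i=k\}$, and proceed as follows.

(a) Compute an anchor and a radius:
$$(c_n,r_{n+1}^k)=\begin{cases}\big(x_1,\ 1+\psi^{-1}(\|Ga_n^0\|)\big),&k=0,\\ \Theta\big(a_n^{k-1},r_n^{k-1},a_n^{\iota(k)},r_n^{\iota(k)}\big),&k\ge1.\end{cases}$$

(b) Update the $k$-th auxiliary point:
$$a_{n+1}^k=\alpha_mc_n+\beta_ma_n^k+(1-\alpha_m-\beta_m)T_ma_n^k .$$
For $j\ne k$, keep $a_{n+1}^j=a_n^j$ and $r_{n+1}^j=r_n^j$.

(c) Let $D_n^j$ be the closed ball with center $a_{n+1}^j$ and radius $r_{n+1}^j$. Take any trial point $v_n\in H_1$ and put
$$x_{n+1}=P_{D_n^0}P_{D_n^1}\cdots P_{D_n^{K_n}}v_n .$$

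The cheapest choice is $v_n=x_n$. If $v_n$ is the point that one step of (1.2) produces from $x_n$, the algorithm is (1.2) followed by explicit projections onto balls.

**Theorem 3.1.** *Let $\Omega\neq\emptyset$ and assume (C1) and (C2). Let $G$ satisfy (A1), and let it satisfy (A2) with the gauge $\psi$ used in Algorithm 3.1. Then $z$ is the unique solution of (1.1). For every $x_1$ and every choice of trial points, the sequence $\{x_n\}$ converges strongly to $z$.*

*Proof.* We first study a reference sequence defined by exact projections onto $\Omega$, and then show that the auxiliary points converge to its terms.

**Step 1.** We show that $z$ is the unique solution of (1.1).

For $p\in\Omega$ and $\theta\in(0,1]$, assumption (A2) gives $\langle G(z+\theta(p-z)),p-z\rangle\ge0$. Letting $\theta\to0$ gives (1.1). If $z'$ is any solution, then $\langle Gz',z'-z\rangle\le0$, so $z'=z$ by (A2).

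**Step 2.** Let $a\in\Omega$, $\|a-z\|\le r$, $\|b-z\|\le s$ and $(c,r^+)=\Theta(a,r,b,s)$. We show that $\|c-z\|\le r^+$.

The point $c$ is the midpoint of
$$c'=a-\sigma Ga\quad\text{and}\quad c''=(1-t)a+tb,\qquad\text{where }\sigma=2\varepsilon r/\omega .$$
By (3.1),
$$\sigma^2\|Ga\|^2=\varepsilon r^2\,\frac{\|Ga\|^2}{\omega^2+\|Ga\|^2}\le\varepsilon r^2 .$$
Consequently,
$$\|c'-z\|^2\le\|a-z\|^2-2\sigma\langle Ga,a-z\rangle+\varepsilon r^2 .$$
If $\|a-z\|\ge r/2$, then (A2) gives $2\sigma\langle Ga,a-z\rangle\ge\sigma\omega r=2\varepsilon r^2$. If $\|a-z\|<r/2$, the inner product is still nonnegative, so the right-hand side is at most $r^2/4+\varepsilon r^2\le r^2/2$. In both cases,
$$\|c'-z\|^2\le(1-\varepsilon)r^2. \tag{3.3}$$

Next put $d=\|a-b\|$. If $t>0$, then $d^2-|s^2-r^2|=t(2d^2+r^2)$, and (2.1) gives
$$\begin{aligned}\|c''-z\|^2&\le(1-t)r^2+ts^2-t(1-t)d^2\\&\le r^2-t\big(d^2-|s^2-r^2|\big)+t^2d^2\\&=r^2-t^2(d^2+r^2)\le(1-t^2)r^2 .\end{aligned}\tag{3.4}$$
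The final bound also holds for $t=0$. Averaging (3.3) and (3.4) and using convexity of $\|\cdot\|^2$ proves the claim.

**Step 3.** Define $p_0=P_\Omega x_1$, $\rho_0=1+\psi^{-1}(\|Gp_0\|)$, and
$$(\bar c_k,\rho_k)=\Theta\big(p_{k-1},\rho_{k-1},p_{\iota(k)},\rho_{\iota(k)}\big),\qquad p_k=P_\Omega\bar c_k\qquad(k\ge1). \tag{3.5}$$
We show that $\|p_k-z\|\le\rho_k$ for all $k$ and that $\rho_k\to0$.

By (A2) and the Cauchy–Schwarz inequality, $\psi(\|p_0-z\|)\le\|Gp_0\|$. Thus $\|p_0-z\|\le\rho_0$. Step 2 and induction give
$$\|p_k-z\|\le\|\bar c_k-z\|\le\rho_k\qquad(k\ge1).$$

The sequence $\{\rho_k\}$ decreases. Suppose that its limit $\rho$ is positive, and let $\omega_k,\varepsilon_k,t_k$ be the numbers (3.1) occurring in (3.5). From
$$\rho_k^2/\rho_{k-1}^2=1-(\varepsilon_k+t_k^2)/2\to1$$
we obtain $\varepsilon_k\to0$ and $t_k\to0$. Since $\omega_k\ge\psi(\rho/2)>0$, the first of these limits forces
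$$\|Gp_k\|\to\infty. \tag{3.6}$$

We now use the second limit to find a convergent subsequence of $\{p_k\}$. The denominator of $t_k$ is at most $9\rho_0^2$, so its numerator tends to zero. Fix $j\ge0$ and let $k\to\infty$ through the integers with $\iota(k)=j$. This gives
$$\liminf_{k\to\infty}\|p_k-p_j\|^2\le\rho_j^2-\rho^2,\quad\forall j\ge0 .$$
We can therefore choose indices $j_1<j_2<\cdots$ recursively so that
$$\rho_{j_i}^2-\rho^2<4^{-i}\quad\text{and}\quad\|p_{j_{i+1}}-p_{j_i}\|<2^{-i}.$$
Then $\{p_{j_i}\}$ converges strongly to a point of $\Omega$. By (A1), $\{Gp_{j_i}\}$ is bounded, contrary to (3.6). Hence $\rho=0$.

**Step 4.** We show that, for each fixed $k$,
$$a_n^k\to p_k\quad\text{and}\quad r_n^k\to\rho_k\qquad(n\to\infty). \tag{3.7}$$

Let $n_1<n_2<\cdots$ be the iterations with $k_n=k$. The pair $(a_n^k,r_n^k)$ changes only in these iterations. Hence $w_m:=a_{n_m}^k$ satisfies the recursion of Lemma 2.4 with anchors $c_{n_m}$.

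For $k=0$, all these anchors equal $x_1$. Lemma 2.4 gives $a_n^0\to p_0$, and then (A1) gives $r_n^0\to\rho_0$.

Let $k\ge1$ and assume (3.7) for all smaller indices. Since $p_{k-1}\in\Omega$ and $\rho_{k-1}>0$, assumption (A1) makes $\Theta$ continuous at $(p_{k-1},\rho_{k-1},p_{\iota(k)},\rho_{\iota(k)})$. Therefore
$$(c_{n_m},r_{n_m+1}^k)\to(\bar c_k,\rho_k)\qquad(m\to\infty).$$
Lemma 2.4 now gives $w_m\to P_\Omega\bar c_k=p_k$, which completes the induction.

**Step 5.** We show that $x_n\to z$.

By Step 4, the centers and radii of $D_n^k$ converge to $p_k$ and $\rho_k$. By Step 3, these limits satisfy (2.7). Since $K_n\to\infty$, Lemma 2.5 yields $x_{n+1}\to z$. $\square$

We now specialize to the operators of Theorem 1.1.

**Corollary 3.1.** *Assume (C1) and (C2). Let $F,f:H_1\to H_1$ be continuous at the points of $\Omega$. Suppose that $F$ is $\eta$-strongly monotone on $\Omega$, that $f$ is nonexpansive on $\Omega$, and that $\mu>0$ and $0\le\delta<\mu\eta$. Put $G=\mu F-\delta f$ and $\psi(t)=(\mu\eta-\delta)t$.*

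*(i) The sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique solution $z$ of (1.1). So do the points $u_n$ and $y_n$ associated with $x_n$ by the first two lines of (1.2).*

*(ii) If, moreover, $F$ is $\kappa$-Lipschitzian on $\Omega$ with $\kappa\ge\eta$ and (1.3) holds, then (i) remains true when (3.2) is replaced by the simpler rule*
$$\Theta(a,r,b,s)=\big(a-\mu Fa+\delta f(a),\ (1-\tau+\delta)r\big).$$

*Proof.* (i) The operator $G$ is $(\mu\eta-\delta)$-strongly monotone on $\Omega$, so Theorem 3.1 applies. The proof of Lemma 2.3 gives $\|y_n-z\|\le\|u_n-z\|\le\|x_n-z\|$.

(ii) For $p,q\in\Omega$,
$$\|(I-\mu F)p-(I-\mu F)q\|^2\le(1-2\mu\eta+\mu^2\kappa^2)\|p-q\|^2=(1-\tau)^2\|p-q\|^2 .$$
Thus $P_\Omega(I-G)$ is a contraction of $\Omega$ with constant $1-\tau+\delta$ and fixed point $z$. This gives the conclusion of Step 3 for the new rule. Steps 4 and 5 are unchanged. $\square$

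As an example, let $E$ be a bounded linear operator on $H_1$ with $\langle Ex,x\rangle\ge\nu\|x\|^2$ for $x\in\ker A$, where $\nu>0$ is known. Let $b\in A(H_1)$ and $g\in H_1$. Take $S_i=I$, $B_1=0$, $B_2y=y-b$, $Gx=Ex-g$ and $\psi(t)=\nu t$. Then Algorithm 3.1 converges strongly to the unique $z$ with
$$Az=b,\qquad Ez-g\perp\ker A .$$
Here $E$ may be indefinite and the range of $A$ need not be closed. Scheme (1.2) already fails on problems of this kind. Below, $e_1,e_2,\dots$ is the standard basis of $\ell^2$.

**Proposition 3.1.** *Let $H_1=H_2=\ell^2$, $S_i=I$, $B_1=0$, $B_2=I$, $f=0$, $\mu=1$, $0<\delta<1$, and*
$$A=\operatorname{diag}\big(0,\tfrac12,\tfrac13,\dots\big),\qquad F=\operatorname{diag}(1,-1,-1,\dots).$$
*Then $F$ and $f$ satisfy the assumptions of Corollary 3.1 with $\eta=\kappa=\tau=1$. However, for every choice of parameters satisfying (C1) and (C2), the sequence generated by (1.2) is unbounded for a dense $G_\delta$ set of starting points.*

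*Proof.* Here $\Omega=\mathbb Re_1$, and $F$ is the identity on $\Omega$. This gives the first assertion. Scheme (1.2) is linear and diagonal. For $j\ge2$, its $n$-th step multiplies the $j$-th coordinate by
$$\beta_n+(1-\beta_n+\alpha_n)\Big(1-\frac{\gamma\lambda}{(1+\lambda)j^2}\Big),$$
which tends to $1+\alpha_n$ as $j\to\infty$. The operator $x_1\mapsto x_{n+1}$ therefore has norm at least $\prod_{i=1}^n(1+\alpha_i)$. This product tends to infinity, and the Banach–Steinhaus theorem finishes the proof. $\square$

In this example $F+tA^*A$ is not monotone for any $t>0$. Thus adding a quadratic penalty does not bring the problem within the scope of Theorem 1.1.

We next show that the gauge cannot be left unknown. On $H_1=H_2=\ell^2$, consider
$$Gx=\sum_{j\ge1}\big(j^{-2}\langle x,e_j\rangle-j^{-1}\big)e_j . \tag{3.8}$$
This is the gradient of a convex quadratic function. It is $j^{-2}$-strongly monotone on $\Omega_j:=\operatorname{span}\{e_1,e_j\}$ for every $j\ge1$. For $j\ge2$ and $\Omega=\Omega_j$, the solution of (1.1) is $e_1+je_j$. Let $\mathcal D$ be either of the following two spaces of constraint data.

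(D1) $A=0$, $B_1=B_2=0$, and $S_i$ is the orthogonal projection onto $e_{\pi(i)}^\perp$. Here $\pi:\{1,2,\dots\}\to\{2,3,\dots\}$ omits at most one value. The topology is that of pointwise convergence of $\pi$.

(D2) $S_i=I$, $B_1=0$, $B_2=I$ and $A=\operatorname{diag}(0,\sigma_2,\sigma_3,\dots)$. Here $\sigma_j\in[0,1]$, $\sigma_j\to0$, and at most one $\sigma_j$ vanishes. The topology is that of the operator norm.

Write $\mathcal D_j$ for the set of data with $\Omega=\Omega_j$, so that $\mathcal D=\bigcup_{j\ge1}\mathcal D_j$. A *continuous method* is any sequence of continuous maps $X_n:\mathcal D\to\ell^2$. In case (D1), this includes every method whose $n$-th iterate is determined by finitely many of the $S_i$. Scheme (1.2), with fixed parameters and starting point, is a continuous method in both cases.

**Theorem 3.2.** *Let $G$ be given by (3.8), and let $\{X_n\}$ be a continuous method on (D1) or (D2). Suppose that $X_n(d)$ converges weakly to the solution of (1.1) for every $d\in\mathcal D\setminus\mathcal D_1$. Then $\{X_n(d)\}$ is unbounded for all $d$ in a dense $G_\delta$ subset of $\mathcal D_1$. In particular, no continuous method converges, even weakly, to the solution for all data such that $G$ is strongly monotone on $\Omega$.*

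*Proof.* The set $\mathcal D_1$ is defined by countably many open conditions in a complete metric space: each value must be attained by $\pi$, or each $\sigma_j$ must be positive. Hence it is a nonempty Baire space.

Every nonempty open set $U\subset\mathcal D$ meets $\mathcal D_1$, and meets $\mathcal D_j$ for all large $j$. In case (D1), a finite initial segment of $\pi$ extends to a surjection. It also extends to a map omitting exactly $j$, once $j$ exceeds the values already used. In case (D2), first replace a vanishing $\sigma_i$, if there is one, by a small positive number. This gives a point of $U\cap\mathcal D_1$. Setting $\sigma_j=0$ then gives a point of $U\cap\mathcal D_j$ for all large $j$.

For each positive integer $M$, the set
$$\mathcal E_M=\{d\in\mathcal D:\ \|X_n(d)\|\le M\text{ for all }n\}$$
is closed. Suppose that $U\cap\mathcal D_1\subset\mathcal E_M$ for some nonempty open $U$. Since $\mathcal D_1$ is dense, $U\subset\mathcal E_M$. Choose $j>M$ and $d\in U\cap\mathcal D_j$. Weak lower semicontinuity of the norm gives
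$$j<\|e_1+je_j\|\le\liminf_n\|X_n(d)\|\le M,$$
a contradiction. Thus each $\mathcal E_M\cap\mathcal D_1$ is closed and nowhere dense in $\mathcal D_1$, and Baire's theorem applies. $\square$

**Remark 3.1.** The obstruction in case (D1) requires infinite dimension. Let $\dim H_1<\infty$, let $G$ be continuous on $H_1$, and assume (A2) for an unknown gauge. Put $C_n=\Gamma\cap\bigcap_{i\le n}\mathrm{Fix}(S_i)$. By Lemma 2.1, the variational inequality for $G$ on $\{x\in C_n:\|x-z\|\le1\}$ has a solution $w_n$. Every cluster point $w$ of $\{w_n\}$ lies in $\Omega$ and satisfies $\langle Gw,w-z\rangle\le0$, so $w_n\to z$. For large $n$ the ball constraint is inactive, and $w_n$ solves the variational inequality on $C_n$. Solutions of least norm on $C_n$ therefore exist for large $n$ and are bounded. The same cluster point argument shows that they converge to $z$.

**Remark 3.2.** Theorem 3.1 compares with Theorem 1.1 as follows.

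(i) Since $\tau\le\mu\eta$, Corollary 3.1 covers every problem and every choice of parameters admitted by Theorem 1.1.

(ii) Strong monotonicity of $F$ and nonexpansiveness of $f$ on $H_1$ are replaced by (A2), which concerns points of $\Omega$ only. Apart from (A1), the operator is arbitrary outside $\Omega$. This is also what distinguishes the result from [1, 6, 10, 15, 18, 19].

(iii) Lipschitz continuity is dropped, on $\Omega$ as well as outside it. The operator need not even be bounded on bounded subsets of $\Omega$. This is the purpose of the term containing $t$ in (3.2), which produces the convergent subsequence in Step 3.

(iv) Conditions (C1) and (C2) double the range of $\gamma$, allow $\beta_n=0$, and allow arbitrary $\gamma_n\in(0,1]$ and $\zeta_n\in(0,1)$. Relaxations of this kind are known (compare [5, 18]), and we do not claim them as new.

(v) With $v_n=x_n$, an iteration uses one evaluation of $G$, one application of (2.4), and $K_n+1$ projections onto balls. At most $K_n+1$ auxiliary points are stored. For $k_n=\iota(n)$ we have $K_n=\lfloor\log_2n\rfloor$, and other schedules make $K_n$ grow arbitrarily slowly. As in Theorem 1.1, no rate of convergence is asserted.

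(vi) Unlike (1.2), Algorithm 3.1 takes the gauge $\psi$ as an input. Theorem 3.2 shows that, in $\ell^2$, continuous methods cannot avoid information of this kind once strong monotonicity is assumed on $\Omega$ alone.
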